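\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[UKenglish]{babel}
\usepackage{hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ML}{\mathcal{L}(\Box)}
\newcommand{\LEA}{\mathcal{L}(\circ)}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\Tp}{\mathrm{Tp}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\Tree}{\mathrm{Tree}}
\newcommand{\Lit}{\mathrm{Lit}}
\newcommand{\Lev}{\mathrm{Lev}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\title{Separating Modal Formulas\\ in the Logic of Essence and Accident}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan characterized the modal formulas that can be expressed with the essence operator alone. We determine the cost of strengthening this result from definability to \emph{separation}, where an essence formula is sought between two given modal formulas. On the nine non-Euclidean frame classes of the modal cube, definitions need no additional modal depth, and their existence is decidable in polynomial space. Separators behave differently. Over all frames, the depth required in the worst case for formulas of depth $d\geq2$ lies between $d(d-1)/2+1$ and $d(d+1)/2$. Over symmetric frames, formulas of length polynomial in $n$ can require depth greater than $2^n$, and singly exponential depth always suffices. We also settle the complexity of separation on all fifteen classes of the cube. In particular, it is \textsc{coNExpTime}-complete over all frames and over symmetric frames, and \textsc{ExpSpace}-complete over transitive frames. The lower bounds just listed hold even when the second formula is the reflexivity axiom $p\to\Diamond p$.
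\end{abstract}

\section{Introduction}

On the \emph{de dicto} reading, a proposition is accidental when it is true but might have been false, and essential otherwise. Marcos~\cite{Marcos} introduced the language $\LEA$ whose only modality is `it is essential that', with $\circ\phi$ meaning $\phi\to\Box\phi$. Its logics over various frame classes are axiomatized in~\cite{Marcos,Steinsvold,Fan,GV}. When $\Box$ is read as provability, the accidental propositions are the true but unprovable ones~\cite{Kushida}.

The language $\LEA$ is weaker than the modal language $\ML$, because it cannot detect whether a world is accessible from itself. Fan~\cite{Fan} described the difference exactly. He introduced $\circ$-bisimulation and proved that the $\ML$-formulas invariant under it are, up to equivalence, the $\LEA$-formulas.

A characterization theorem of this kind has a natural strengthening. Given modal formulas $\phi$ and $\psi$, one asks for a \emph{separator}: an $\LEA$-formula that follows from $\phi$ and implies $\psi$. Definability is the case $\psi=\phi$. Separation has been studied for modal logics with counting or fixpoints; see~\cite{KWZsurvey} for a survey. To our knowledge, it has not been studied for the essence operator.

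In this article, we show how far Fan's theorem can be taken in this direction. The bisimulation criterion extends to separation by a routine argument. The bounds that hold for definitions do not. Over all frames, over symmetric frames and over transitive frames, a definable formula has a definition of the same depth, and definability is in \textsc{PSpace}. For separators we prove the following.
\begin{itemize}
\item Over all frames, the worst-case depth of an optimal separator for formulas of depth $d$ is $d^2/2+O(d)$. One variable suffices for the lower bound.
\item Over symmetric frames, formulas of depth $3n+2$ and of length polynomial in $n$ can have separators, but none of depth at most $2^n$. Singly exponential depth always suffices.
\item The existence of a separator is \textsc{coNExpTime}-complete over all frames and over symmetric frames. It is \textsc{ExpSpace}-complete over transitive frames, so there it is unconditionally harder than definability.
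\end{itemize}
All these lower bounds come from the formula $p\land\Box\neg p$. In any model $\circ$-bisimilar to a model of this formula, all worlds reached from the designated world along $p$-worlds must be $\circ$-bisimilar to one another. A formula of depth one thus imposes a condition of unbounded depth.

Section~\ref{sec.lang} fixes the terminology, and Section~\ref{sec.bis} gives the bisimulation criterion and treats definability. Sections~\ref{sec.K} and~\ref{sec.B} contain the bounds on depth. Section~\ref{sec.comp} classifies the complexity over the modal cube. Section~\ref{sec.lit} discusses earlier work, and Section~\ref{sec.end} lists some remaining questions.

\section{Language and Semantics}\label{sec.lang}

\begin{definition}[Languages]
Formulas are built from $\top$ and a set $\mathbf P$ of propositional variables by $\neg$, $\land$ and one modality, which is $\Box$ for $\ML$ and $\circ$ for $\LEA$. The \emph{depth} of a formula is the maximal nesting of modalities in it.
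\end{definition}

\begin{definition}[Semantics]
A \emph{model} $\M=\lr{S,R,V}$ is a Kripke model, and $\Box$ has its usual meaning. We put $\M,s\vDash\circ\phi$ iff $\M,s\nvDash\phi$ or $\M,t\vDash\phi$ for all $t\in R(s)$.
\end{definition}

We often name a pointed model by its designated world. We abbreviate $\Box(\gamma\to\chi)$ to $[\gamma]\chi$ and $\Diamond(\gamma\land\chi)$ to $\lr{\gamma}\chi$.

Let $R^=$ be the reflexive closure of $R$, and $\M^==\lr{S,R^=,V}$. The box of $R^=$ is written $\Box^=$ and its dual $\Diamond^=$. It is available in both languages, since $\Box^=\chi$ is equivalent to $\chi\land\Box\chi$ and to $\chi\land\circ\chi$. Conversely, $\circ\chi$ is equivalent to $\chi\to\Box^=\chi$. So at each depth, $\LEA$ expresses on $\M$ exactly what $\ML$ expresses on $\M^=$.

The \emph{modal cube} consists of the fifteen classes of frames defined by combinations of seriality ($\mathcal D$), reflexivity ($\mathcal T$), symmetry ($\mathcal B$), transitivity ($4$) and Euclidicity ($5$). The class of all frames is $\mathcal K$. An \emph{$F$-model} is a model on a frame in the class $F$.

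\begin{definition}[Separator]
Let $\phi,\psi\in\ML$. A \emph{separator} for $\phi\to\psi$ over $F$ is a formula $\theta\in\LEA$ such that $F\vDash\phi\to\theta$ and $F\vDash\theta\to\psi$. The \emph{separation problem} over $F$ asks, given $\phi$ and $\psi$, whether a separator exists.
\end{definition}

There is no restriction on the variables of $\theta$. Those occurring in neither $\phi$ nor $\psi$ can be replaced by $\top$, so in each argument we may and do take $\mathbf P$ finite. Throughout,
\[
\tau:=p\to\Diamond p .
\]
For example, $(p\land\Box p\land\Diamond\Diamond\neg p)\to\tau$ has the separator $\Box^=p\land\Diamond^=\Diamond^=\neg p$ over $\mathcal K$. The valid implication $\tau\to\tau$ has none, because adding a loop can change the value of $\tau$.

Write $s\equiv_k t$ if $s$ and $t$ satisfy the same $\LEA$-formulas of depth at most $k$. We apply the standard facts on bounded bisimulation~\cite[Section~2.3]{BRV} to reflexive closures. The relation $\equiv_k$ has finitely many classes, each defined by an $\LEA$-formula of depth at most $k$. Moreover, $s\equiv_{k+1}t$ iff $s\equiv_0t$ and the sets $R^=(s)$ and $R^=(t)$ meet the same $\equiv_k$-classes.

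\begin{proposition}\label{prop.depth}
An implication $\phi\to\psi$ has a separator of depth at most $k$ over $F$ iff there are no pointed $F$-models $s\vDash\phi$ and $t\vDash\neg\psi$ with $s\equiv_kt$.
\end{proposition}

\begin{proof}
A separator distinguishes any such $s$ and $t$. If there is no such pair, take the disjunction of the definitions of those $\equiv_k$-classes that contain an $F$-model of $\phi$.
\end{proof}

\section{Bisimulation}\label{sec.bis}

\begin{definition}[$\circ$-bisimulation \cite{Fan}]
A nonempty relation $Z$ on a model is a \emph{$\circ$-bisimulation} if, whenever $sZs'$:
\begin{enumerate}
\item $s$ and $s'$ satisfy the same variables;
\item each $t\in R(s)$ with $(s,t)\notin Z$ satisfies $tZt'$ for some $t'\in R(s')$;
\item each $t'\in R(s')$ with $(s',t')\notin Z$ satisfies $tZt'$ for some $t\in R(s)$.
\end{enumerate}
We write $(\M,s)\sim(\N,t)$ if a $\circ$-bisimulation on the disjoint union of $\M$ and $\N$ relates $s$ to $t$.
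\end{definition}

We always use this notion in the following form, proved in Appendix~\ref{app.proofs}. It shows that $\sim$ is an equivalence relation and preserves $\LEA$-formulas, as established in~\cite{Fan}.

\begin{proposition}\label{prop.refl}
$(\M,s)\sim(\N,t)$ iff $(\M^=,s)$ and $(\N^=,t)$ are bisimilar in the ordinary sense.
\end{proposition}

An \emph{obstruction} for $\phi\to\psi$ over $F$ is a pair of pointed $F$-models $s\vDash\phi$ and $t\vDash\neg\psi$ with $s\sim t$. Fan's characterization of $\LEA$ within $\ML$ is the case $F=\mathcal K$, $\psi=\phi$ of the next proposition.

\begin{proposition}\label{prop.crit}
An implication with an obstruction over $F$ has no separator over $F$. If $F$ is first-order definable, the converse holds.
\end{proposition}

\begin{proof}
The first claim holds by invariance. Suppose that $\phi\to\psi$ has no separator. By compactness, some pointed $F$-model $t$ satisfies $\neg\psi$ and all $\LEA$-consequences of $\phi$ over $F$. By compactness again, some pointed $F$-model $s$ satisfies $\phi$ and the $\LEA$-theory of $t$. Pass to $\omega$-saturated elementary extensions. Their reflexive closures are $\omega$-saturated and modally equivalent at $s$ and $t$, hence bisimilar there~\cite[Sections~2.5--2.6]{BRV}.
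\end{proof}

For comparison with what follows, we record that definitions are cheap.

\begin{proposition}\label{prop.def}
Let $F$ be one of the nine non-Euclidean classes of the cube. If $\phi\in\ML$ is equivalent over $F$ to an $\LEA$-formula, then it is equivalent to one of the same depth as $\phi$. Whether this happens is decidable in \textsc{PSpace}.
\end{proposition}

\begin{proof}
Let $\phi^=\in\LEA$ result from replacing $\Box$ by $\Box^=$. The class $F$ is closed under reflexive closure. So if $\phi$ is definable, it has the same value at $(\M,s)$ and $(\M^=,s)$ for every $F$-model $\M$. This says that $F\vDash\phi\leftrightarrow\phi^=$.

To test this equivalence, name each of the linearly many distinct subformulas $\chi$ of $\phi^=$ by a fresh variable $x_\chi$. Let $\Delta\in\ML$ be the conjunction of their defining equivalences. Check the validity of $\bigwedge_{i\leq d}\Box^i\Delta\to(\phi\leftrightarrow x_{\phi^=})$, where $d$ is the depth of $\phi$, using Proposition~\ref{prop.validity}.
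\end{proof}

Our lower bounds all use the following notion.

\begin{definition}[Flat world]
A world $s$ is \emph{flat} if $s\sim t$ for some world $t$, in some model, such that no successor of $t$ agrees with $t$ on $p$.
\end{definition}

\begin{lemma}\label{lem.flat}\
\begin{enumerate}
\item If $s_0$ is flat, $s_0Rs_1R\cdots Rs_j$, and all $s_i$ agree on $p$, then $s_j\sim s_0$.
\item If $s\sim u$, $sRv$ and $v\not\equiv_0s$, then $uRv'$ for some $v'\sim v$.
\item If $F$ is first-order definable and $\phi$ holds at no flat world of an $F$-model, then $\phi\to\tau$ has a separator over $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $t$ witness the flatness of $s_0$. The world of $R^=(t)$ that matches $s_1$ agrees with $t$ on $p$, so it is $t$. Thus $s_1\sim t$, and we iterate.

(2) The world of $R^=(u)$ that matches $v$ cannot be $u$.

(3) Since $\neg\tau$ is equivalent to $p\land\Box\neg p$, the first member of an obstruction is flat. Apply Proposition~\ref{prop.crit}.
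\end{proof}

\section{Depth over arbitrary frames}\label{sec.K}

We begin with the lower bound. For $\ell\in\{p,\neg p\}$, let $\bar\ell$ be the opposite literal, and define
\[
\begin{array}{lcll}
\alpha_2^\ell&=&\ell\land\Box\ell\land\Diamond\Diamond\bar\ell,\\[2pt]
\alpha_d^\ell&=&\ell\land\Diamond\alpha_{d-1}^{\bar\ell}\land\lr{\ell}^{d-2}\,[\bar\ell]\,\Box\ell&\quad(d\geq3).
\end{array}
\]
The formula $\alpha_d^\ell$ has depth $d$. Its last conjunct passes flatness on to a successor, but only through a detour of length $d-2$. In the formula the detours stand side by side, whereas for a separator their lengths add up.

\begin{theorem}[Quadratic lower bound]\label{thm.Klow}
For $d\geq2$, the implication $\alpha_d^p\to\tau$ has a separator over $\mathcal K$, and every such separator has depth greater than $\binom d2$.
\end{theorem}

\begin{proof}
For existence, we show by induction on $d$, for both literals, that no flat world $s$ satisfies $\alpha_d^\ell$. We use Lemma~\ref{lem.flat} throughout.

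If $d=2$, then $s$ has an $\ell$-successor $u$ with an $\bar\ell$-successor. Since $u\sim s$, the world $s$ also has an $\bar\ell$-successor, contrary to $\Box\ell$. If $d\geq3$, the last conjunct gives a world $u\sim s$ with $u\vDash[\bar\ell]\Box\ell$. Take $v\in R(s)$ satisfying $\alpha_{d-1}^{\bar\ell}$, and $v'\in R(u)$ with $v'\sim v$. Then $v'\vDash\bar\ell\land\Box\ell$. So $v$ is flat, contrary to the induction hypothesis.

For the bound, by Proposition~\ref{prop.depth} it suffices to build pointed models with
\[
x_d^\ell\vDash\alpha_d^\ell,\qquad y_d^\ell\vDash\ell\land\Box\bar\ell,\qquad x_d^\ell\equiv_{\binom d2}y_d^\ell .
\]
Let $x_2^\ell$ be the first world of a three-element path whose worlds satisfy $\ell,\ell,\bar\ell$ in this order. Let $y_2^\ell$ be an $\ell$-world without successors.

For $d\geq3$, write $x'=x_{d-1}^{\bar\ell}$, $y'=y_{d-1}^{\bar\ell}$ and $k=\binom{d-1}2$. To the disjoint union of their models add $\ell$-worlds $y,u_0,\dots,u_{d-2}$ with
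\[
R(y)=\{x'\},\qquad R(u_0)=\{y'\},\qquad R(u_i)=\{u_{i-1},x'\}\quad(i\geq1).
\]
Put $x_d^\ell=u_{d-2}$ and $y_d^\ell=y$. These worlds satisfy the required formulas.

We claim that $u_i\equiv_jy$ whenever $j\leq k+1+i$, and use induction on $j$. The case $j=0$ is clear. For $j>0$ we have $u_i\equiv_{j-1}y$, so only the successors remain to be matched. If $i=0$, then $y'\equiv_{j-1}x'$, because $j-1\leq k$. If $i>0$, then $x'$ is a common successor, and $u_{i-1}\equiv_{j-1}y\in R^=(y)$. This proves the claim. For $i=d-2$ it gives equivalence at depth $k+d-1=\binom d2$.
\end{proof}

The next lemma yields an upper bound with the same leading term. Write $s\approx_dt$ if $s$ and $t$ satisfy the same $\ML$-formulas of depth at most $d$.

\begin{lemma}\label{lem.amalg}
For every $d$ and every $\equiv_{\binom{d+1}2}$-class $C$, there is a pointed model $q_C$ such that each $w\in C$ satisfies $w\approx_dw^*\sim q_C$ for some pointed model $w^*$.
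\end{lemma}

\begin{proof}
We use induction on $d$. For $d=0$, take any $q_C\in C$ and $w^*=q_C$.

Let $d>0$ and $r=\binom d2$, so that $C$ is an $\equiv_{r+d}$-class. The induction hypothesis provides $q_E$ for each $\equiv_r$-class $E$, and $v^*$ with $v\approx_{d-1}v^*\sim q_E$ for each $v\in E$. Let $D$ be the $\equiv_r$-class that includes $C$. Let $\mathcal E$ be the set of $\equiv_r$-classes other than $D$ that meet $R(w)$, where $w\in C$. This set depends only on the $\equiv_{r+1}$-class of $w$.

By a \emph{root over} a family of pointed models we mean a new world, added to their disjoint union, whose successors are their designated worlds. It carries the valuation common to the members of $C$.

\emph{Case 1: every member of $C$ has a successor in $D$.} Let $q_C$ be a root over the $q_E$ with $E\in\mathcal E\cup\{D\}$. For $w\in C$, a root over the $v^*$ with $v\in R(w)$ is as required.

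\emph{Case 2: some $w_0\in C$ has no successor in $D$.} Let $q_C$ be a root over the $q_E$ with $E\in\mathcal E$. We prove by induction on $j\leq d$:
\[
\text{if }w\equiv_{r+j}w_0,\text{ then }w\approx_jw'\sim q_C\text{ for some }w'.
\]
For $j=0$ take $w'=q_C$. Let $j>0$ and $v\in R(w)$. If $v\notin D$, put $v'=v^*$. If $v\in D$, choose $u\in R^=(w_0)$ with $v\equiv_{r+j-1}u$. Then $u\in D$, so $u=w_0$, and the inner induction hypothesis gives $v\approx_{j-1}v'\sim q_C$.

Let $w'$ be a root over all these $v'$. Then $w\approx_jw'$. Both $R^=(w')$ and $R^=(q_C)$ contain a world $\circ$-bisimilar to $q_E$ for each $E\in\mathcal E$. Every successor of $w'$ not of this kind is $\circ$-bisimilar to $q_C$ itself. Hence adding the pair $(w',q_C)$ to $\sim$ gives a bisimulation of the reflexive closures, and $w'\sim q_C$. The case $j=d$ proves the lemma.
\end{proof}

\begin{theorem}[Quadratic upper bound]\label{thm.Kup}
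Let $\phi,\psi\in\ML$ have depth at most $d$. If $\phi\to\psi$ has a separator over $\mathcal K$, then it has one of depth at most $\binom{d+1}2$.
\end{theorem}

\begin{proof}
Otherwise, by Proposition~\ref{prop.depth}, some $\equiv_{\binom{d+1}2}$-class contains $s\vDash\phi$ and $t\vDash\neg\psi$. The models $s^*$ and $t^*$ of Lemma~\ref{lem.amalg} then form an obstruction.
\end{proof}

\section{Depth over symmetric frames}\label{sec.B}

On a symmetric frame, flatness can travel backwards as well as forwards. We make it visit all the leaves of a binary tree in turn.

For formulas $g_1,\dots,g_n$ and $h_1,\dots,h_n$, let $\Tree(g,h)$ be the following version of Ladner's tree formula~\cite{Ladner}:
\[
\bigwedge_{k=1}^n[g_1]\cdots[g_{k-1}]\Big(\lr{g_k}h_k\land\lr{g_k}\neg h_k\land\bigwedge_{i<k}\big((h_i\to[g_k]h_i)\land(\neg h_i\to[g_k]\neg h_i)\big)\Big).
\]
If $s\vDash\Tree(g,h)$, then there is a \emph{tree at $s$}. By this we mean worlds $s_w$, for binary words $w$ of length at most $n$, such that:
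\begin{itemize}
\item $s_\varepsilon=s$, and $s_{w0},s_{w1}$ are successors of $s_w$ satisfying $g_{|w|+1}$ when $|w|<n$;
\item for $i\leq|w|$, we have $s_w\vDash h_i$ iff $w_i=1$.
\end{itemize}
Conversely, a tree at $s$ makes $\Tree(g,h)$ true at $s$, provided that $s_{w0}$ and $s_{w1}$ are always the only successors of $s_w$ satisfying $g_{|w|+1}$.

Let $n\geq2$. Use the variables $p,e,l_0,\dots,l_n,b_1,\dots,b_n$, and put $g_k=l_k\land\bigwedge_{j\neq k}\neg l_j$. For $1\leq k\leq n$, define the strings of boxes
\[
\begin{array}{lcl}
\rho_0&=&[g_1\land\neg b_1]\cdots[g_n\land\neg b_n],\\[2pt]
\rho_k&=&[g_{n-1}][g_{n-2}]\cdots[g_{k-1}]\;[g_k\land b_k]\;[g_{k+1}\land\neg b_{k+1}]\cdots[g_n\land\neg b_n].
\end{array}
\]
The guards of $\rho_0$ describe the path from the root to the first leaf. Those of $\rho_k$ describe the path from a leaf $u01^{n-k}$ to the next leaf $u10^{n-k}$. Put
\[
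\begin{array}{lcl}
\pi_k&=&\lr p\,\rho_k\,\Box\neg p\qquad(0\leq k\leq n),\\[2pt]
\mathrm{Leaf}&=&p\land\bigwedge_{k=1}^n\big(\neg b_k\land\bigwedge_{i>k}b_i\to\pi_k\big)\land\big(\bigwedge_{i=1}^nb_i\to\neg e\land\lr pe\big),\\[2pt]
\beta_n&=&p\land g_0\land\pi_0\land\Tree(g,b)\land[g_1]\cdots[g_n]\mathrm{Leaf}.
\end{array}
\]
The formula $\beta_n$ has depth $3n+2$ and $O(n^3)$ symbols.

\begin{theorem}[Exponential lower bound]\label{thm.Blow}
For $n\geq2$, the implication $\beta_n\to\tau$ has a separator over $\mathcal B$, and every such separator has depth greater than $2^n$.
\end{theorem}

\begin{proof}
Put $N=2^n$. Let $v_0=\varepsilon$, and let $v_1,\dots,v_N$ be the words of length $n$ in lexicographic order.

For existence, suppose that a flat world $s$ of a symmetric model satisfies $\beta_n$, and take a tree at $s$. All $s_{v_j}$ satisfy $p$. We show by induction on $j$ that they are all flat.

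Let $s_{v_j}$ be flat, with $j<N$. For the appropriate $k$, it satisfies $\pi_k$, and the tree path from it to $s_{v_{j+1}}$ follows the guards of $\rho_k$. By symmetry this is an $R$-path. By Lemma~\ref{lem.flat}(1), some $u\sim s_{v_j}$ satisfies $\rho_k\Box\neg p$. Consecutive worlds of the path differ on the variables $l_i$. So Lemma~\ref{lem.flat}(2) gives a path from $u$ through $\circ$-bisimilar worlds. It follows the same guards, and therefore ends in a world that satisfies $p\land\Box\neg p$. Thus $s_{v_{j+1}}$ is flat.

In particular $s_{v_N}$ is flat. But it has a $p$-successor that differs from it on $e$, contrary to Lemma~\ref{lem.flat}(1). By Lemma~\ref{lem.flat}(3), a separator exists.

For the bound, consider the model with worlds $(w,i)$, where $|w|\leq n$ and $-1\leq i\leq N+1$. At $(w,i)$, let $l_k$ hold iff $|w|=k$, let $b_k$ hold iff $k\leq|w|$ and $w_k=1$, let $p$ hold iff $|w|\in\{0,n\}$, and let $e$ hold iff $i=N+1$. There are two kinds of edges, each taken in both directions:
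\begin{itemize}
\item \emph{tree edges} join $(w,i)$ to $(w0,i)$ and $(w1,i)$;
\item \emph{cross edges} join $(v_j,i)$ to $(v_j,j+1)$, for $0\leq j\leq N$ and $i<j$.
\end{itemize}
The world $(v_j,j)$ lies on no cross edge, so it satisfies $p\land\Box\neg p$. In particular $(\varepsilon,0)\vDash\neg\tau$.

Cross edges preserve $|w|$, so all steps in $\beta_n$ guarded by some $g_k$ use tree edges. For $j<N$, the world $(v_j,-1)$ has the $p$-successor $(v_j,j+1)$. From there the appropriate $\rho_k$ leads only to $(v_{j+1},j+1)$, so $(v_j,-1)\vDash\pi_k$. Finally, $(v_N,-1)$ satisfies $\neg e$ and sees $(v_N,N+1)$. Hence $(\varepsilon,-1)\vDash\beta_n$.

We show by induction on $k\leq N$ that
\[
(w,i)\equiv_k(w,i')\quad\text{whenever }i,i'\leq N-k .
\]
This is clear for $k=0$. Let $k>0$. As the roles of $i$ and $i'$ are the same, it suffices to match the moves from $(w,i)$. Staying put, or following a tree edge, is matched by the same move from $(w,i')$. Consider a cross edge to $(w,i'')$. If $i''\leq N-k+1$, then $(w,i'')\equiv_{k-1}(w,i')$, and we answer by staying put. Otherwise $i''>i$, so $w=v_j$ and $i''=j+1$ with $j>N-k\geq i'$. Then $(w,i')$ also has an edge to $(w,i'')$.

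Thus $(\varepsilon,-1)\equiv_N(\varepsilon,0)$, and Proposition~\ref{prop.depth} applies.
\end{proof}

We turn to the upper bound. The tools also serve in Section~\ref{sec.comp}, so we set them up for $F\in\{\mathcal K,\mathcal B,4\}$.

Fix $\phi,\psi\in\ML$ of depth at most $d$, where $d\geq2$, and let $\Sigma$ be the set of their subformulas. A \emph{type} is a subset of $\Sigma$ that respects the truth tables of $\top$, $\neg$ and $\land$. Let $\Tp$ be the set of types, and $\tp(x)$ the set of members of $\Sigma$ true at $x$. Define $t\leadsto t'$ by the following condition on all $\Box\chi\in\Sigma$:
\[
\begin{array}{ll}
F=\mathcal K:&\Box\chi\in t\text{ implies }\chi\in t';\\
F=\mathcal B:&\Box\chi\in t\text{ implies }\chi\in t',\text{ and }\Box\chi\in t'\text{ implies }\chi\in t;\\
F=4:&\Box\chi\in t\text{ implies }\chi,\Box\chi\in t'.
\end{array}
\]
This relation is symmetric for $\mathcal B$ and transitive for $4$. In an $F$-model, $xRy$ implies $\tp(x)\leadsto\tp(y)$.

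\begin{definition}[Labelled model]
A \emph{labelled $F$-model} is a pointed $F$-model $(\Q,q_0)$ with a set $X(q)\subseteq\Tp$ for each world $q$. We require that $X(q_0)$ contain a type with $\phi$ and a type without $\psi$, and that for all $q$ and all $t\in X(q)$:
\begin{itemize}
\item[(L1)] $t$ agrees with $q$ on the variables in $\Sigma$;
\item[(L2)] for each $q'\in R(q)$ there is $t'\in X(q')$ with $t\leadsto t'$;
\item[(L3)] if $q$ is at distance less than $d$ from $q_0$ and $\Box\chi\in\Sigma\setminus t$, then there are $q'\in R^=(q)$ and $t'\in X(q')$ with $t\leadsto t'$ and $\chi\notin t'$.
\end{itemize}
\end{definition}

Note that (L2) uses $R$, whereas (L3) uses $R^=$.

\begin{lemma}\label{lem.label}
If a labelled $F$-model exists, then $\phi\to\psi$ has an obstruction over $F$.
\end{lemma}

\begin{proof}
Take as worlds the pairs $(q,t)$ with $t\in X(q)$, each with the valuation of $q$. Let $(q,t)$ see $(q',t')$ iff $qR^=q'$ and $t\leadsto t'$. This is an $F$-model. By (L2), the graph of the first projection is a bisimulation of the reflexive closures. So all worlds $(q_0,t)$ are $\circ$-bisimilar.

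Suppose that $\chi\in\Sigma$, and that the depth of $\chi$ plus the distance of $q$ from $q_0$ is at most $d$. Then $(q,t)\vDash\chi$ iff $\chi\in t$, by induction on $\chi$. For variables use (L1). For boxes use the definition of $\leadsto$ in one direction and (L3) in the other. The two required types in $X(q_0)$ now give the obstruction.
\end{proof}

\begin{lemma}\label{lem.small}
Let $F\in\{\mathcal K,\mathcal B\}$, $L=(|\Tp|+1)^d$ and $k^*=|\Tp|\cdot L+1$. If $\phi\to\psi$ has no separator of depth at most $k^*$ over $F$, then there is a labelled $F$-model with at most $L$ worlds.
\end{lemma}

\begin{proof}
Take pointed $F$-models $s\vDash\phi$ and $s'\vDash\neg\psi$ with $s\equiv_{k^*}s'$, and work in their disjoint union. Put $X_k(x)=\{\tp(x')\mid x'\equiv_kx\}$. These sets decrease as $k$ grows.

For a world $x$ and a type $t$, consider the largest $k\leq k^*$ such that $t\in X_k(y)$ for some $y\in R^=(x)$, and let $y(x,t)$ be such a $y$. If there is no such $k$, put $y(x,t)=x$. For sequences $\sigma$ of at most $d$ types, define
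\[
x_\varepsilon=s,\qquad x_{\sigma t}=y(x_\sigma,t).
\]
There are at most $L$ sequences. For each of them, $X_k(x_\sigma)$ decreases strictly at most $|\Tp|$ times. So we can fix $k$ with $1\leq k\leq k^*$ such that
\[
X_k(x_\sigma)=X_{k-1}(x_\sigma)\quad\text{for all }\sigma.
\]
Call this set $X(\sigma)$.

Let $\Q$ be the tree with root $\varepsilon$ in which the children of $\sigma$, for $|\sigma|<d$, are the sequences $\sigma t$ with $x_{\sigma t}\not\equiv_{k-1}x_\sigma$. If $F=\mathcal B$, add the converse edges. Give $\sigma$ the valuation of $x_\sigma$. Then (L1) holds, and $\tp(s),\tp(s')\in X(\varepsilon)$. For the other conditions, let $t=\tp(x)$ with $x\equiv_kx_\sigma$.

(L2) If $\sigma$ sees $\sigma'$, then $x_\sigma Rx_{\sigma'}$ and $x_\sigma\not\equiv_{k-1}x_{\sigma'}$. Choose $y\in R^=(x)$ with $y\equiv_{k-1}x_{\sigma'}$. Then $y\neq x$, so $t\leadsto\tp(y)\in X(\sigma')$.

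(L3) Let $|\sigma|<d$ and $\Box\chi\in\Sigma\setminus t$. Some successor of $x$ has a type $t'$ without $\chi$, and $t\leadsto t'$. This successor is $\equiv_{k-1}$-equivalent to a member of $R^=(x_\sigma)$. Hence $t'\in X_{k-1}(x_{\sigma t'})$. If $\sigma t'$ is a child of $\sigma$, take $q'=\sigma t'$. Otherwise $x_{\sigma t'}\equiv_{k-1}x_\sigma$, so $t'\in X(\sigma)$, and we take $q'=\sigma$.
\end{proof}

\begin{theorem}[Exponential upper bound]\label{thm.Bup}
If an implication of length $m$ has a separator over $\mathcal B$, then it has one of depth $2^{O(m^2)}$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem.label} and~\ref{lem.small}, depth $k^*$ suffices. We have $|\Tp|\leq2^m$ and may take $d\leq m$.
\end{proof}

\section{Complexity Results}\label{sec.comp}

\begin{theorem}[Separation over the modal cube]\label{thm.cube}
Over each frame class in the table, the separation problem is complete for the indicated complexity class under polynomial-time reductions.
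\[
\begin{array}{|l|l|}
\hline
\text{Frame classes}&\text{Complexity}\\
\hline
\mathcal K,\ \mathcal D,\ \mathcal B,\ \mathcal{DB}&\textsc{coNExpTime}\\
4,\ \mathcal D4&\textsc{ExpSpace}\\
\mathcal T,\ \mathcal{TB},\ \mathcal S4&\textsc{PSpace}\\
5,\ \mathcal D5,\ 45,\ \mathcal D45,\ \mathcal B5,\ \mathcal S5&\textsc{coNP}\\
\hline
\end{array}
\]
\end{theorem}

\begin{proof}
Hardness in the first two rows is Theorem~\ref{thm.hard} below. We prove the rest here.

\emph{The classes $\mathcal K$ and $\mathcal B$.} By Lemmas~\ref{lem.label} and~\ref{lem.small}, there is no separator iff there is a labelled model with at most $L$ worlds. Such a model can be guessed and checked in exponential time.

\emph{The class $4$.} We first turn an obstruction into a labelled transitive model. Work in the disjoint union of its two models, and take the $\sim$-classes as worlds, with the inherited valuation. Let $q$ see $q'$ iff \emph{every} member of $q$ has a successor in $q'$. This relation is transitive. Put $X(q)=\{\tp(x)\mid x\in q\}$, and let $q_0$ be the class of the designated worlds. Then (L1) and (L2) hold. So does (L3), because if $xRy$ and $x\not\sim y$, the class of $x$ sees the class of $y$.

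By Proposition~\ref{prop.crit} and Lemma~\ref{lem.label}, there is therefore no separator iff a labelled transitive model exists. Take a fresh variable $x_t$ for each type $t$, and let $\mathrm{val}(t)$ be the conjunction of the literals determined by $t$. A labelled transitive model exists iff the following formula is satisfiable on a transitive frame:
\begin{multline*}
\bigvee_{\phi\in t}x_t\ \land\ \bigvee_{\psi\notin t}x_t\ \land{}\\
\Box^=\bigwedge_{t}\Big(x_t\to\mathrm{val}(t)\land\Box\bigvee_{t\leadsto t'}x_{t'}\land\bigwedge_{\Box\chi\in\Sigma\setminus t}\Diamond^=\bigvee_{t\leadsto t',\ \chi\notin t'}x_{t'}\Big).
\end{multline*}
Indeed, we may restrict to the submodel generated by $q_0$, where all distances from $q_0$ are at most $1<d$. The formula has exponential length, so Proposition~\ref{prop.validity} gives an \textsc{ExpSpace} algorithm.

\emph{The classes $\mathcal D$, $\mathcal{DB}$ and $\mathcal D4$.} Let $\delta=\bigwedge_{i<d}\Box^i\Diamond\top$ and $F\in\{\mathcal K,\mathcal B,4\}$. Then $\phi\to\psi$ has an obstruction over the serial frames in $F$ iff $(\phi\land\delta)\to(\delta\to\psi)$ has one over $F$. From right to left, add a loop at each world without successors. This preserves membership in $F$ and the reflexive closure. It also preserves the values of $\phi$ and $\psi$ at the designated worlds, since no loop is added at distance less than $d$.

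\emph{The reflexive classes.} Here $\phi$ is equivalent to $\phi^=\in\LEA$. So a separator exists iff $\phi\to\psi$ is valid, and Proposition~\ref{prop.validity} applies.

\emph{The Euclidean classes.} Any obstruction can be reduced to one of polynomial size; see Appendix~\ref{app.proofs}. Obstructions can be checked in polynomial time, which gives membership in \textsc{coNP}. For hardness, a propositional $\phi$ is unsatisfiable iff $\phi\to\bot$ has a separator.
\end{proof}

For the lower bounds, we make one short modal formula impose exponentially many $\LEA$-formulas on a flat world. Each is imposed at a different leaf of a tree. The leaves will all be $\circ$-bisimilar, so their addresses must be stored in a form that $\LEA$ cannot read.

\begin{definition}[Test]
Write $\A\chi$ for $\Box^=(c\to\chi)$ and $\E\chi$ for $\neg\A\neg\chi$. A \emph{test} is a formula $\theta$ built by the Boolean connectives and $\A$ from \emph{parameters} $z_1,\dots,z_m$, where $m\geq1$, and from variables other than $p,c,a_1,\dots,a_{2m}$. For $w\in\{0,1\}^m$, the \emph{instance} $\theta[w]\in\LEA$ results from replacing each $z_j$ by the truth constant $w_j$.
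\end{definition}

For $1\leq j\leq2m$ and $1\leq k\leq m$, we now put
\[
h_j=\Diamond(a_j\land\Diamond a_j),\qquad h_{2m+1}=\top,\qquad g_k=p\land\neg h_{m+k}\land h_{m+k+1}.
\]
Let $\theta[h]\in\ML$ result from replacing each $z_j$ by $h_j$. With $\Tree$ formed from $g_1,\dots,g_m$ and $h_1,\dots,h_m$, define $\phi_\theta$ as
\[
p\land\Tree(g,h)\land[g_1]\cdots[g_m]\Big(\theta[h]\land\bigwedge_{j\leq m}\big((h_j\to[c]h_j)\land(\neg h_j\to[c]\neg h_j)\big)\Big).
\]
For tests of bounded depth, $\phi_\theta$ is computable in polynomial time. The implication $\phi_\theta\to\tau$ is valid on all frames.

\begin{lemma}\label{lem.sound}
Let $s$ be a flat world of $\M$ satisfying $\phi_\theta$. If $\M$ is transitive, or $\theta$ has depth at most $1$, then $s$ satisfies all instances of $\theta$.
\end{lemma}

\begin{proof}
Take a tree at $s$, and $w\in\{0,1\}^m$. For $j\leq m$, the formula $h_j$ has the value $w_j$ at $s_w$ and at all its $c$-successors. Under either hypothesis, these are the only worlds at which parameters are consulted when $\theta$ is evaluated at $s_w$. So $s_w\vDash\theta[h]$ gives $s_w\vDash\theta[w]$. By Lemma~\ref{lem.flat}(1), $s_w\sim s$.
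\end{proof}

For the converse, call $(\Q,q)$ a \emph{core} if its frame is a finite strict partial order with least element $q$, the variable $p$ holds exactly at $q$, the variable $c$ holds exactly at the other worlds, and all $a_j$ are false everywhere.

\begin{lemma}\label{lem.complete}
Suppose that a core $(\Q,q)$ satisfies all instances of $\theta$. Then $\phi_\theta\to\tau$ has an obstruction over finite strict partial orders, and one over finite serial transitive frames. If $\theta$ has depth at most $1$, it also has one over $\mathcal{DB}$.
\end{lemma}

\begin{proof}
Obtain $\N$ from $\Q$ by adding, for each $x\in\Q$ and $j\leq2m$, a successor $x^j$ of $x$ at which only $a_j$ holds. For a binary word $w$ of length at most $m$, put
\[
H_w=\{j\leq m\mid j>|w|\text{ or }w_j=1\}\cup\{m+k\mid |w|<k\leq m\}.
\]
If $w'$ extends $w$, then $H_{w'}\subseteq H_w$.

Let $\N_w$ be a copy of $\N$, with root $q_w$, enlarged as follows. For each $x\in\Q$ and $j\in H_w$, add a twin $\hat x^j$ with the valuation of $x^j$, and edges from both $x$ and $x^j$ to $\hat x^j$. Let $\M$ be the disjoint union of the $\N_w$, with further edges from $q_w$ to $q_{w0}$ and $q_{w1}$.

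Now replace the relations of both $\M$ and $\N$ by their transitive closures, which are finite strict partial orders. For the last claim, use instead their symmetric closures, which are serial. The following argument covers both cases.

Let $\pi\colon\M\to\N$ send each copy or twin to its original. It preserves valuations, and maps each edge to an edge or to a pair of equal worlds. Every world of $\M$ lies in the image of an edge-preserving map $\iota\colon\N\to\M$ such that $\pi\iota$ is the identity: choose the appropriate copy, with a twin in place of $x^j$ if necessary. Both properties hold before taking closures and survive them. So the graph of $\pi$ is a bisimulation of the reflexive closures, and $(\M,q_\varepsilon)\sim(\N,q)$. Clearly $\N,q\vDash\neg\tau$.

At the copy of any $x\in\Q$ in $\N_w$, the formula $h_j$ holds iff $j\in H_w$. In the transitive case this uses the inclusion $H_{w'}\subseteq H_w$. Hence $g_k$ holds exactly at the worlds $q_w$ with $|w|=k$, and $q_\varepsilon\vDash\Tree(g,h)$.

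Let $|w|=m$. The $c$-successors of $q_w$ are exactly the other worlds of its copy of $\Q$. Throughout that copy, $h_j$ has the value $w_j$ for $j\leq m$. Therefore $\theta[h]$ has the same value at $q_w$ as $\theta[w]$ has at $(\Q,q)$. In the transitive case this is because the relation on the copy is unchanged, and in the symmetric case because $\theta$ has depth at most $1$. Thus $q_\varepsilon\vDash\phi_\theta$.

For serial transitive frames, add to each of the two strict orders a world that is seen by all worlds, itself included, and at which all variables are false. This affects neither the bisimilarity nor the formulas just considered.
\end{proof}

We reduce from succinct versions of satisfiability and of quantified Boolean formulas. An \emph{arena} consists of a number $n\geq1$, in unary, and a Boolean circuit. Put $N=2^n$, and call the pairs $(i,v)$ with $0\leq i<N$ and $v\in\{0,1\}$ \emph{literals}. The circuit recognizes a set of \emph{forbidden} triples of literals. A function $f\colon\{0,\dots,N-1\}\to\{0,1\}$ is \emph{good} if no forbidden triple consists entirely of literals of the form $(i,f(i))$.

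In the associated game, the values $f(0),\dots,f(N-1)$ are chosen in order, by Eve at even arguments and by Adam at odd ones. Eve wins if $f$ is good. The existence of a good function is \textsc{NExpTime}-hard, and the existence of a winning strategy for Eve is \textsc{ExpSpace}-hard (Proposition~\ref{prop.arena}).

\begin{theorem}[Hardness with a fixed conclusion]\label{thm.hard}
Consider the problem whether a given valid implication $\phi\to\tau$ has a separator over $F$.
\begin{enumerate}
\item It is \textsc{coNExpTime}-hard if $F$ contains all serial symmetric frames.
\item It is \textsc{ExpSpace}-hard if $F$ consists of transitive frames and contains either all finite strict partial orders or all finite serial transitive frames.
\end{enumerate}
\end{theorem}

\begin{proof}
Given an arena, introduce variables $\vec u$ for the gates of its circuit. This yields a propositional formula $\gamma(\lambda_1,\lambda_2,\lambda_3,\vec u)$ of polynomial length such that a triple of literals is forbidden iff $\gamma$ holds for some $\vec u$. The parameters of our tests are the bits of $\lambda_1,\lambda_2,\lambda_3$, the bits of a number $i<N$, and $\vec u$.

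We use further variables $e,y_0,\dots,y_n$. Let `$y=j$' say that $y_0,\dots,y_n$ are the binary digits of $j$. For each term $j$ used below, this is a propositional formula of polynomial length in these variables and the parameters. Define
\[
\begin{array}{lcl}
\Lit(j,v)&=&\E(e\land y=2j+v),\\[2pt]
\Lev(j)&=&\neg e\land y=j,\\[2pt]
\mu_v&=&\E\big(\Lev(i+1)\land\neg\Lit(i,1-v)\big),\\[2pt]
\theta_1&=&\big(\Lit(i,0)\lor\Lit(i,1)\big)\land\neg\big(\gamma\land\Lit(\lambda_1)\land\Lit(\lambda_2)\land\Lit(\lambda_3)\big),\\[2pt]
\theta_2&=&\E\,\Lev(0)\ \land\ \A\big(\Lev(N)\to\theta_1\big)\\
&&{}\land\ \A\big(\Lev(i)\to(\mu_0\lor\mu_1)\land(i\text{ odd}\to\mu_0\land\mu_1)\big).
\end{array}
\]
The tests $\theta_1$ and $\theta_2$ have depths $1$ and $3$.

(1) Suppose that $f$ is good. Take a core whose other worlds are pairwise incomparable, one for each literal $(i,f(i))$, satisfying $e\land y=2i+f(i)$. It satisfies all instances of $\theta_1$. By Lemma~\ref{lem.complete}, $\phi_{\theta_1}\to\tau$ has no separator over $F$.

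Conversely, suppose that some world satisfies all instances of $\theta_1$. Choosing $f(i)$ so that $\Lit(i,f(i))$ holds there gives a good function. So if there is no good function, Lemmas~\ref{lem.sound} and~\ref{lem.flat}(3) give a separator over $\mathcal K$, and hence over $F$.

(2) Suppose that Eve has a winning strategy. Build a core whose worlds, apart from the least one, are the following:
\begin{itemize}
\item all literals $(i,v)$, satisfying $e\land y=2i+v$;
\item all partial plays $\sigma$ that follow the strategy, of lengths $0$ to $N$, satisfying $\neg e\land y=|\sigma|$.
\end{itemize}
A play $\sigma$ sees its proper extensions, and the literals $(i,v)$ with $i\geq|\sigma|$ or $\sigma(i)=v$. Literals have no successors. This is a strict partial order.

If $|\sigma|=i$ and the extension $\sigma v$ follows the strategy, then $\sigma v$ witnesses $\mu_v$ at $\sigma$. A complete play is good and sees exactly its own literals. So the core satisfies all instances of $\theta_2$. By Lemma~\ref{lem.complete}, $\phi_{\theta_2}\to\tau$ has no separator over $F$.

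Conversely, suppose that a world $s$ of a transitive model satisfies all instances of $\theta_2$. After $i$ moves, Eve maintains a $c$-world $s_i\in R^=(s)$ that satisfies $\Lev(i)$, and satisfies $\neg\Lit(j,1-f(j))$ for all $j<i$. The first conjunct of $\theta_2$ provides $s_0$. If $i$ is even, she plays a value $v$ with $s_i\vDash\mu_v$. If $i$ is odd, then $s_i\vDash\mu_v$ for whichever $v$ Adam plays. In both cases she lets $s_{i+1}$ be a witness of $\mu_v$. The earlier formulas $\neg\Lit(j,1-f(j))$ persist by transitivity.

At $s_N$ all instances of $\theta_1$ hold. Hence $\Lit(j,f(j))$ holds there for every $j$, and $f$ is good. So if Eve has no winning strategy, Lemmas~\ref{lem.sound} and~\ref{lem.flat}(3) give a separator over all transitive frames, and hence over $F$. Since \textsc{ExpSpace} is closed under complement, the claim follows.
\end{proof}

Part (2) covers the finite strict partial orders, and thus the provability reading of essence and accident.

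\section{Comparison with the literature}\label{sec.lit}

Our starting point is the $\circ$-bisimulation and the characterization theorem of~\cite[Sections~5--6]{Fan}, which come without bounds on depth or complexity. Adding loops at endpoints is also a device used there. The connection between $\circ$, reflexive closure and the translation $\phi\mapsto\phi^=$, usually called the boxdot translation, is well known; see~\cite{GV,Jerabek}. Propositions~\ref{prop.refl} and~\ref{prop.def} are simple consequences of it. Proposition~\ref{prop.crit} follows the usual argument relating interpolation to entailment along bisimulations~\cite{BvB,KWZsurvey}. The new results are the theorems of Sections~\ref{sec.K}--\ref{sec.comp}.

The closest work on separation is by Kuijer, Tan, Wolter and Zakharyaschev~\cite{KTWZ}. They show that defining graded modal formulas by plain modal formulas is \textsc{PSpace}-complete, whereas separating them is \textsc{coNExpTime}-complete. They also simulate hidden variables by formulas that the weaker language cannot read, which is the role of our $h_j$. Jung and Ko{\l}odziejski~\cite{JK} study the separation of fixpoint formulas by modal ones. Jung, Ko{\l}odziejski and Wolter~\cite{JKW} prove lower bounds on the depth and size of separators in hybrid logics. In all these settings the input language extends $\ML$. Here the input language is $\ML$ itself, all variables are allowed in the separator, and the separator lacks only the ability to distinguish $R$ from $R^=$.

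Two further ideas come from work on the existence of Craig interpolants, in logics with nominals~\cite{Artale} and in weak $\mathbf{K4}$~\cite{KWZweak}. One is to obtain hardness by forcing exponentially many worlds to be bisimilar. The other is to describe bisimilar worlds by sets of types, called mosaics, of which our labels are a variant. What is particular to the essence operator is that flatness forces the bisimilarity and can itself be passed from one world to another. This is the source of Theorems~\ref{thm.Klow} and~\ref{thm.Blow}.

\section{Closing words}\label{sec.end}

We extended the characterization of the logic of essence and accident from definability to separation, and measured the cost. The depth becomes quadratic over all frames and exponential over symmetric frames. The decision problem becomes \textsc{coNExpTime}-complete or \textsc{ExpSpace}-complete on the six classes of the cube that are neither reflexive nor Euclidean.

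Three questions remain. Theorems~\ref{thm.Klow} and~\ref{thm.Kup} leave a gap of $d-1$ in the exact worst-case depth. We have not determined the depth of separators over transitive frames. Finally, over finite strict partial orders we have proved only hardness, since the compactness argument of Proposition~\ref{prop.crit} does not apply to that class.

\appendix

\section{Omitted proofs}\label{app.proofs}

\begin{proof}[Proof of Proposition~\ref{prop.refl}]
Work in the disjoint union of the two models. Let $B$ be ordinary bisimilarity on its reflexive closure. Suppose that $sBs'$, $sRt$ and $(s,t)\notin B$. There is $t'\in R^=(s')$ with $tBt'$. Since $B$ is an equivalence relation, $t'\neq s'$, and so $s'Rt'$. The other clause is symmetric. Thus $B$ is a $\circ$-bisimulation.

Conversely, let $Z$ be a $\circ$-bisimulation, and $E$ the least equivalence relation containing it. Suppose that $sZs'$ and $t\in R^=(s)$. If $t=s$ or $sZt$, then $tEs'$. Otherwise $tZt'$ for some $t'\in R(s')$. The members of $R^=(s')$ are treated in the same way. So $s$ and $s'$ have the same valuation, and $R^=(s)$ and $R^=(s')$ meet the same $E$-classes. This property of pairs is an equivalence relation containing $Z$, and hence holds of all pairs in $E$. Therefore $E$ is a bisimulation on the reflexive closure.
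\end{proof}

\begin{proof}[Proof of the Euclidean case of Theorem~\ref{thm.cube}]
Take an obstruction over one of the six Euclidean classes. We may assume that each model is generated by its designated world $s$. Its domain is then $\{s\}\cup C$, where $C$ is the set of worlds with a predecessor, and $R(x)=C$ for every $x\in C$.

In each model, mark $s$ and one successor of $s$, if there is one. For each $\Box\chi\in\Sigma$, also mark a world refuting $\chi$ in $R(s)$ and one in $C$, whenever they exist. Call the set of variables true at a world its \emph{colour}. Let $\Gamma$ be the set of colours of the marked worlds of both models, so that $|\Gamma|=O(|\Sigma|)$.

Delete from both models all worlds whose colour is not in $\Gamma$. A bisimulation of the reflexive closures preserves colours, so it restricts to a bisimulation of what remains. By the marking and induction on formulas, the members of $\Sigma$ keep their values. Seriality is preserved by the marking, and the other frame conditions are universal.

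Finally, two worlds of $C\setminus\{s\}$ with the same colour are bisimilar in the ordinary sense. For each colour, keep just one of these worlds inside $R(s)$ and one outside $R(s)$, where they exist. The resulting pointed models are bisimilar to the previous ones, lie in the same class, and have at most $2|\Gamma|+1$ worlds each.
\end{proof}

\section{Preliminaries}

We use two standard facts from complexity theory.

\begin{proposition}[see \cite{Ladner,CL,CZ}]\label{prop.validity}
Validity of $\ML$-formulas is \textsc{PSpace}-complete over each of the nine non-Euclidean classes of the cube, and \textsc{coNP}-complete over $\mathcal S5$.
\end{proposition}

\begin{proposition}\label{prop.arena}
It is \textsc{NExpTime}-hard to decide whether an arena has a good function, and \textsc{ExpSpace}-hard to decide whether Eve has a winning strategy.
\end{proposition}

\begin{proof}
The first problem is a form of succinct 3-satisfiability~\cite{PY}. We recall the reduction, which serves for both.

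Exponential space equals alternating exponential time~\cite{CKS}. So membership of an input $x$ in a given \textsc{ExpSpace} language can be written as
\[
\exists b_0\,\forall b_1\,\exists b_2\cdots\ \big(D\text{ accepts }(x,\vec b\,)\big),
\]
with exponentially many bits $b_j$, where $D$ is a deterministic one-tape machine running in time exponential in $|x|$. The Cook--Levin construction gives a 3-CNF in $\vec b$ and auxiliary variables that is satisfiable, for fixed $\vec b$, iff $D$ accepts. Given $x$, its clauses can be recognized in polynomial time from the binary indices of their variables.

Place $b_j$ at argument $j$ and the auxiliary variables at later even arguments. Forbid exactly the triples of literals that falsify a clause. The resulting arena is computable in polynomial time, and Eve has a winning strategy iff $x$ is in the language. For a language in \textsc{NExpTime}, all the quantifiers are existential, and the same construction gives an arena that has a good function iff $x$ is in the language.
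\end{proof}

\end{document}
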